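# The Minimum Energy of Analog Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ nodes that minimize $f(x)=\frac12x^TAx+b^Tx$ over a connected network of orthogonal Gaussian channels. Each node controls some of the variables and knows the corresponding entries of the standard Gaussian vector $b$. The Hessian $A\succ0$ is known when the protocol is designed. Stochastic gradient iterations with two-tap linear messaging are known to need $\Omega(1/\epsilon)$ communication energy to reach mean squared error $\epsilon$.

We determine the minimum energy over *all* linear analog protocols, with any amount of memory, relaying and interaction. It equals $(1+o(1))W^2/\epsilon$, where $W$ is the value of a minimum-cost flow problem with matrix-valued flows and a trace-norm cost. The constant has an upper bound that is free of the condition number. With one variable per node, $m$ links of noise variance $\sigma^2$, and a Hessian that couples only neighbors, $W=O(\sigma m\log N/\lambda_{\min}(A))$. In contrast, there are problems on which every first-order method with node-independent coefficients needs energy quadratic in the condition number.

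Finally, if the signals may be polynomials of degree $\lceil\epsilon^{-\alpha}\rceil$ in $b$, with $0<\alpha<1$, then the minimum energy is $\Theta(\epsilon^{\alpha-1})$ whenever $W>0$.

# Chapter 1. Introduction and Problem Statement

Battery-operated nodes that solve an optimization problem together spend much of their energy on communication. Razavi's dissertation [1] (see also [2]) asked how this energy grows with the required accuracy. Its analog framework combines a stochastic gradient iteration with messages that are linear combinations of the last two iterates. In that family the energy is $\Omega(1/\epsilon)$, and one design is within a factor 36 of the best isotropic design.

The constant in that lower bound involves both the entries of $A$ and the inverses of its eigenvalues, and it can grow like the square of the condition number. The analysis does not tell us whether this is a cost of analog communication or a cost of gradient descent. We therefore ask:

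*How much energy does the best linear analog protocol need for a given problem on a given network, and does ill conditioning make it need more?*

## 1.1 Related work

The number of bits needed for distributed convex optimization was studied in [3]. Energy was considered in [1, 2], which also give a digital scheme with energy $O(\log^2 1/\epsilon)$. Lower bounds for analog over-the-air optimization appear in [4]. They concern a client that encodes each gradient linearly for a server, and they count channel uses. The amplification of white gradient noise by accelerated methods is analyzed in [5]. There the noise is given, whereas here the nodes can shape it by precoding.

The results closest to our lower bound come from feedback communication. Elias [6] used an electrical-circuit argument to bound the signal-to-noise ratio of a linear Gaussian network with one input and one output. For a forward link with noisy feedback, this gives the Elias–Butman bound [6, 7]; see also [8]. Nam, Jang, Tripathi and Love [9] recently gave a design that attains this bound asymptotically, building on an earlier one-time feedback construction. These works concern one source and one destination. In our problem every node is both, transmissions are multicast, and one signal may serve many source–destination pairs. We know of no earlier characterization of the energy constant in this setting.

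Several of our tools are borrowed.

- Trace-norm flow problems and their operator-norm duals occur in matrix optimal transport [10].
- Our lower bound is a van Trees argument [11], applied along a vector field adapted to the network.
- Feeding back an estimate and sending only a correction is the device of Schalkwijk and Kailath [12].
- The use of a cheap auxiliary resource to attain a bound derived from a conservation law parallels the catalysts of [13].
- Chapter 3 uses the classical relation between off-diagonal ranks of a matrix and of its inverse [14], together with tree embeddings [15, 16].
- The upper bound in Chapter 4 is a form of twisted modulation [17].

## 1.2 Problem statement

**Network.** There are $N\ge2$ nodes, joined by a connected undirected graph. We write $u\sim v$ for neighbors. The channel from $u$ to $v$ has noise variance $\sigma_{uv}^2>0$, which may differ from $\sigma_{vu}^2$. Let $\rho$ be the shortest-path distance when each link has length $\min(\sigma_{uv},\sigma_{vu})$, and let $D=\max_{u,v}\rho(u,v)$.

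**Cost function.** The $n$ coordinates of $x$ are partitioned among the nodes, and $P_v$ is the orthogonal projection onto those of node $v$. The symmetric matrix $A$ has its spectrum in $[L,ML]$, with $L>0$. The minimizer of $f$ is
$$x^*=Tb,\qquad T\triangleq-A^{-1}.$$
We take $b\sim\mathcal N(0,I_n)$, and node $v$ knows $P_vb$.

**Protocols.** A protocol has finitely many slots and a fixed schedule. In slot $t$, node $u(t)$ multicasts a real number $y_t$, and each neighbor $v$ receives
$$r_{t,v}=y_t+\sigma_{u(t)v}z_{t,v}.\tag{1.1}$$
The $z_{t,v}$ are independent standard Gaussian variables, independent of $b$. The *view* of a node consists of its entries of $b$ and the signals it has received so far. An *encoder* computes $y_t$ from the view of $u(t)$. At the end, each node computes its coordinates of an estimate $\hat x$ from its view.

The communication energy is $E_{com}=\sum_t\mathbb E[y_t^2]$. The protocol obtains an *$\epsilon$-minimizer* if $\mathbb E\|\hat x-x^*\|^2\le\epsilon$.

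A protocol is *linear* if all encoders and output maps are affine. It has *degree $d$* if the encoders are polynomials and each $y_t$, expressed in terms of $(b,z)$, has degree at most $d$ in $b$. In the latter case the output maps may be any measurable functions. Let $E_{lin}(\epsilon)$ and $E_d(\epsilon)$ be the infimum of the energy needed to obtain an $\epsilon$-minimizer in these two classes. For linear protocols only first and second moments matter, so there the Gaussian assumptions lose nothing.

This model differs from [1] in two respects. First, we average over $b$, since otherwise a general protocol could have the answer built in. Second, the coefficients of a protocol may depend on all of $A$. Our lower bounds therefore also cover nodes that know only their own rows of $A$. Our upper bounds need $A$ at design time, as when a fixed network solves a sequence of problems with changing $b$.

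**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{tr}XY^T$. The letter $C$ denotes constants that depend only on the network and on $n$. They never depend on $A$ or $\epsilon$.

## 1.3 Summary of main contributions

We define a number $W$ by the convex program (2.2) and prove, for every network, every $A\succ0$ and every $\epsilon>0$, that
$$\boxed{\ \frac{W^2}{\epsilon}-4nD^2\ \le\ E_{lin}(\epsilon)\ \le\ \frac{W^2}{\epsilon}+C\left(1+\Big(\frac{W^2}{\epsilon}\Big)^{2/3}\right).\ }\tag{1.2}$$
The upper bound is attained in three phases, using a number of slots that is bounded independently of $\epsilon$.

We then bound $W$ in terms of $L$, the network, and the ranks of the off-diagonal blocks of $A$, with no growth in $M$. For bounded-degree networks with equal noise variances and one variable per node, the bound is tight in the worst case up to a factor $O(\log N)$. On a three-node example where $W$ stays bounded, we show that isotropic first-order methods need energy $\Omega(M^2/\epsilon)$, whatever momentum or linear precoding they use.

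Last, we show that protocols of degree $d$ can save at most a factor $d$ over the lower bound in (1.2). This order is attained for $d=\lceil\epsilon^{-\alpha}\rceil$, $0<\alpha<1$.

## 1.4 Organization of the paper

Chapter 2 proves (1.2). Chapter 3 treats the condition number. Chapter 4 studies the range between analog and digital signaling, and Chapter 5 concludes. Two longer proofs are in the appendices.

# Chapter 2. Linear Analog Framework

## 2.1 Introduction

Define the *demand* of node $v$ as
$$F_v\triangleq P_vT-TP_v .$$
The first term describes how the variables of $v$ depend on the data. The second describes how the data of $v$ influence the variables. Note that $\sum_vF_v=0$.

A *matrix flow* assigns an $n\times n$ matrix $K_{uv}$ to each ordered pair of neighbors so that
$$\sum_{u\sim v}K_{uv}-\sum_{u\sim v}K_{vu}=F_v\quad\text{for every }v.\tag{2.1}$$
Thus the $(i,j)$ entries form an ordinary signed flow of value $T_{ij}$ from the owner of coordinate $j$ to the owner of coordinate $i$. Let $K_u$ be the tall matrix obtained by stacking the blocks $\sigma_{uv}K_{uv}$, $v\sim u$, one above another. We define
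$$W\triangleq\min\Big\{\sum_u\|K_u\|_*\ :\ K\text{ satisfies (2.1)}\Big\}.\tag{2.2}$$
The problem is feasible because the network is connected. Also, $W=0$ exactly when $A$ has no entries coupling different nodes.

**Lemma 1.** *$W$ is the maximum of $\sum_v\langle\Phi_v,F_v\rangle$ over $n\times n$ matrices $\Phi_1,\dots,\Phi_N$ satisfying*
$$\sum_{v\sim u}\sigma_{uv}^{-2}(\Phi_v-\Phi_u)^T(\Phi_v-\Phi_u)\preceq I\quad\text{for every }u.\tag{2.3}$$

*Proof:* Let $\Delta_u$ be the stack of the blocks $\sigma_{uv}^{-1}(\Phi_v-\Phi_u)$. Summation by parts shows that the Lagrangian of (2.2) is
$$\sum_v\langle\Phi_v,F_v\rangle+\sum_u\big(\|K_u\|_*-\langle\Delta_u,K_u\rangle\big).$$
The operator norm is dual to the trace norm. Hence the infimum over $K$ is $\sum_v\langle\Phi_v,F_v\rangle$ if every $\|\Delta_u\|\le1$, which is (2.3), and it is $-\infty$ otherwise. We are minimizing a norm under feasible linear equations in finite dimension, so there is no duality gap and both optima are attained. ■

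By a Schur complement, (2.3) is a linear matrix inequality. So $W$ can be computed by semidefinite programming.

## 2.2 Lower bound on communication energy

Call a protocol *smooth* if its encoders are continuously differentiable and they and their first derivatives have polynomial growth. The output maps remain arbitrary. We write $\nabla_by_t$ for the gradient of $y_t$ with the channel noise held fixed.

**Theorem 1.** *Every smooth protocol that obtains an $\epsilon$-minimizer satisfies*
$$\sum_t\mathbb E\|\nabla_by_t\|^2\ \ge\ \frac{W^2}{\epsilon}-4nD^2.\tag{2.4}$$

The full proof is in Appendix A. Its idea is to perturb the data and the noise together so that each node $v$ sees the data move in its own direction $h_v$. This requires shifting the noise on the channel from $u$ to $v$ by an amount proportional to $\langle h_v-h_u,\nabla_by_t\rangle$. If $h_o=0$, node $o$ sees no change, although its part of the minimizer moves. The perturbation must therefore be statistically large. We read the directions $h_v$ from the rows of an optimal $\Phi$, and (2.3) bounds the total size of these perturbations over all output coordinates.

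In a linear protocol, $y_t=\langle\nabla_by_t,b\rangle+(\text{a term independent of }b)$, where $\nabla_by_t$ is constant. Hence $\|\nabla_by_t\|^2\le\mathbb E[y_t^2]$, and Theorem 1 gives the lower bound in (1.2).

## 2.3 Achieving the minimum energy bound

An optimal flow is not yet a protocol. It may contain cycles, and it may ask a node to send combinations of data that the node does not have. We overcome this by giving every node a coarse copy of all the data. We need the following amplify-and-forward step.

**Lemma 2.** *Suppose a node knows a random variable $w$ with finite second moment, and let $\psi>0$. Using linear operations and energy at most $C(\psi^2\mathbb E[w^2]+1)$, it can give every other node a copy $w+\eta$. Each error $\eta$ is a centered Gaussian variable of variance at most $C/\psi^2$, independent of everything before this step.*

*Proof:* Take a spanning tree rooted at the sender. In order of depth, each node multicasts $\psi$ times its copy, and its children divide what they receive by $\psi$. Each copy contains at most $N$ noise terms, each of variance at most $\max\sigma_{uv}^2/\psi^2$. Both bounds follow. ■

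We call this *relaying $w$ with gain $\psi$*. Vectors are relayed one coordinate at a time.

**Theorem 2.** *Let $\Lambda=W^2/\epsilon$. There is a linear protocol with at most $C$ slots that obtains an $\epsilon$-minimizer with $E_{com}\le\Lambda+C(1+\Lambda^{2/3})$.*

*Proof:* If $W=0$, no communication is needed. If $0<\Lambda<8$, we may replace $\epsilon$ by the smaller number $W^2/8$. So assume $\Lambda\ge8$.

Take an optimal flow and singular value decompositions $K_u=U_u\Sigma_uV_u^T$, with $\Sigma_u$ of size $n\times n$. Put $B_u=\Sigma_u^{1/2}V_u^T$, and split $U_u\Sigma_u^{1/2}$ into blocks $G_{uv}$. Then
$$G_{uv}B_u=\sigma_{uv}K_{uv},\qquad\sum_u\|B_u\|_F^2=\sum_u\sum_{v\sim u}\|G_{uv}\|_F^2=W.\tag{2.5}$$

*Phase 1.* Each entry of $b$ is relayed by its owner with gain $\psi_1$. Node $v$ now holds $b^v=b+\eta_v$, where $\eta_v$ is centered and independent of $b$, and
$$P_v\eta_v=0,\qquad\mathbb E\|\eta_v\|^2\le C/\psi_1^2 .$$

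*Phase 2.* Node $u$ multicasts $\psi_2B_ub^u$, and its neighbor $v$ receives $r_{uv}=\psi_2B_ub^u+\sigma_{uv}z_{uv}$. Node $v$ subtracts its own prediction of each signal and forms
$$q_v=\sum_{u\sim v}\frac{G_{uv}}{\sigma_{uv}}\Big(\frac{r_{uv}}{\psi_2}-B_ub^v\Big)=\sum_{u\sim v}\Big(K_{uv}(\eta_u-\eta_v)+\frac{G_{uv}z_{uv}}{\psi_2}\Big).\tag{2.6}$$
The data $b$ have cancelled. Since $\|K_{uv}\|\le CW$, we have
$$\mathbb E\|q_v\|^2\le C\big(W^2/\psi_1^2+W/\psi_2^2\big).$$

*Phase 3.* Each node relays $q_v$ with gain $\psi_3$. Node $v$ adds its copies of $q_1,\dots,q_N$ to $Tb^v$ and outputs its own coordinates of the result.

We first compute the error. Let $\nu=\sum_u\sum_{v\sim u}G_{uv}z_{uv}$, so that $\mathbb E\|\nu\|^2=W$. Sum (2.6) over $v$, and use (2.1) and $P_v\eta_v=0$, to obtain
$$\sum_vq_v=-\sum_vF_v\eta_v+\frac{\nu}{\psi_2}=-\sum_vP_vT\eta_v+\frac{\nu}{\psi_2}.$$
On the other hand,
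$$\sum_vP_vTb^v=x^*+\sum_vP_vT\eta_v .$$
The errors of Phase 1 thus cancel exactly. What remains of $\hat x-x^*$ is $\nu/\psi_2$ plus the independent relay noise of Phase 3. Therefore
$$\mathbb E\|\hat x-x^*\|^2\le\frac{W}{\psi_2^2}+\frac{C_1}{\psi_3^2},\tag{2.7}$$
where $C_1$ depends only on the network and $n$.

By Lemma 2 and (2.5), the energy of the three phases is at most
$$C(\psi_1^2+1)+\psi_2^2W\Big(1+\frac{C}{\psi_1^2}\Big)+C\psi_3^2\Big(\frac{W^2}{\psi_1^2}+\frac{W}{\psi_2^2}\Big).\tag{2.8}$$
Set $\theta=\Lambda^{-1/3}\le\frac12$ and choose
$$\psi_1^2=\Lambda^{2/3},\qquad\psi_2^2=\frac{W}{(1-\theta)\epsilon},\qquad\psi_3^2=\frac{C_1}{\theta\epsilon}.$$
The right side of (2.7) then equals $\epsilon$. The middle term of (2.8) is at most $\Lambda(1+2\theta)(1+C\Lambda^{-2/3})$. The other two terms are at most $C\Lambda^{2/3}$. This proves the theorem. ■

Theorems 1 and 2 use no special property of $T$. They hold equally for the distributed computation of any linear map $b\mapsto Tb$.

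**Example.** For two nodes, (2.1) reads $K_{21}-K_{12}=F_1$, and so
$$W=2\min(\sigma_{12},\sigma_{21})\,\|P_1TP_2\|_* .$$
To first order, only the better direction of the link matters. It carries the strong signals, and the other direction carries coarse copies and small residuals. This agrees with the Elias–Butman bound under a total energy budget.

# Chapter 3. The Role of the Condition Number

## 3.1 Introduction

We now estimate $W$. Define the *coupling length* of $A$ as
$$R(A)\triangleq\sum_{u<v}\rho(u,v)\operatorname{rank}(P_uAP_v).$$
It does not depend on the size of the entries of $A$. If each node has one variable and $A$ couples only neighbors, then $R(A)\le m\max\sigma_{uv}$, where $m$ is the number of links.

We use the following consequence of two published results. There is an absolute constant $c_0$ such that, for every metric $\rho$ on $N\ge2$ points, there is a random weighted tree on exactly these points whose distances $\rho'$ satisfy
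$$\rho'\ge\rho\ \text{ always},\qquad\mathbb E\rho'(u,v)\le c_0\log N\,\rho(u,v).\tag{3.1}$$
The theorem of [15] provides such a tree with auxiliary vertices. The theorem of [16] removes the auxiliary vertices with distortion at most 8.

## 3.2 A bound that does not grow with the condition number

**Theorem 3.** *For every network and every $A$ with spectrum in $[L,ML]$,*
$$W\le c_0\log N\,\Big(1-\frac1M\Big)\frac{R(A)}{L}.\tag{3.2}$$
*If the network is a tree, the factor $c_0\log N$ can be omitted.*

*Proof:* For a set $S$ of nodes, put $P_S=\sum_{v\in S}P_v$ and $F_S=\sum_{v\in S}F_v$. Then
$$F_S=P_ST-TP_S=A^{-1}(P_SA-AP_S)A^{-1},$$
which gives
$$\operatorname{rank}F_S\le2\sum_{u\in S,\,v\notin S}\operatorname{rank}(P_uAP_v).$$

The matrix $T'=T+\frac{1+1/M}{2L}I$ has norm at most $\frac{1-1/M}{2L}$. Moreover $F_S=P_ST'P_{S^c}-P_{S^c}T'P_S$, so $\|F_S\|\le\|T'\|$. Multiplying the bounds on the rank and the norm, we get
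$$\|F_S\|_*\le\frac{1-1/M}{L}\sum_{u\in S,\,v\notin S}\operatorname{rank}(P_uAP_v).\tag{3.3}$$

Let $\mathcal T$ be any rooted tree on the nodes, not necessarily a subgraph of the network. Give each of its edges $\{u,v\}$ the length $\rho(u,v)$, and let $\rho_{\mathcal T}$ be the resulting distance.

For a node $c$ with parent $p$ and subtree $S$, route $F_S$ from $p$ to $c$ along a shortest path of the network. To cross a link from $u$ to $v$, either add $F_S$ to $K_{uv}$ or subtract it from $K_{vu}$, whichever channel is less noisy. This costs at most $\rho(p,c)\|F_S\|_*$.

After this is done for every $c$, the net inflow at $v$ is the demand of its subtree minus the demands of its children's subtrees. That difference is $F_v$, so (2.1) holds. The triangle inequality and (3.3) now give
$$W\le\frac{1-1/M}{L}\sum_{u<v}\rho_{\mathcal T}(u,v)\operatorname{rank}(P_uAP_v).\tag{3.4}$$

If the network is a tree, take $\mathcal T$ to be the network. In general, take the random tree in (3.1). Its edge lengths dominate $\rho$, so $\rho_{\mathcal T}\le\rho'$. Taking expectations in (3.4) proves (3.2). ■

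The constant $C$ in Theorem 2 does not depend on $A$, so the conclusion is also uniform at finite $\epsilon$.

**Corollary 1.** *For all $M$ and all $\epsilon>0$,*
$$E_{lin}(\epsilon)\le\frac{2\,(c_0R(A)\log N)^2}{L^2\epsilon}+C.$$

For bounded-degree networks, at most the logarithm in (3.2) can be lost in the worst case.

**Proposition 1.** *Suppose that each node has one variable, all channels have noise variance $\sigma^2$, and the network has $m$ links and maximum degree $\Delta$. For every $L>0$ and $M\ge1$, there is an $A$ with spectrum in $[L,ML]$, coupling only neighbors, for which*
$$W\ge\Big(1-\frac1M\Big)\frac{\sigma m}{2\Delta^{3/2}L}.$$

*Proof:* A greedy choice gives a matching with $\mu\ge m/(2\Delta)$ links. Let $J$ be its adjacency matrix. On each matched pair, let $A$ have eigenvalue $ML$ on $(1,1)$ and eigenvalue $L$ on $(1,-1)$. On unmatched nodes, let $A$ equal $L$.

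Take $\Phi_v=\sigma\Delta^{-1/2}P_vJ$. These matrices satisfy (2.3), because $\sum_{v\sim u}(P_v-P_u)^2\preceq\Delta I$ and $J^2\preceq I$. Since $J$ has zero diagonal, Lemma 1 gives
$$W\ge\sigma\Delta^{-1/2}\langle J,T\rangle=\sigma\Delta^{-1/2}\mu\,\frac{1-1/M}{L}.\qquad■$$

## 3.3 Lower bound for first-order methods

Suppose each node has one variable and $A=(a_{vu})$ couples only neighbors. An *isotropic first-order method* is a recursion
$$x(k)=\sum_{j<k}c_{kj}g(j),\qquad g(k)=Ax(k)+b+w(k),\qquad\hat x=\sum_{j\le\tau}c_jg(j),\tag{3.5}$$
for $k=1,\dots,\tau$, with deterministic scalar coefficients shared by all nodes.

Node $u$ multicasts the entries of $\Psi_u(x_u(1),\dots,x_u(\tau))^T$, where $\Psi_u$ is any invertible lower triangular matrix. Its neighbors apply $\Psi_u^{-1}$. The resulting gradient error is
$$w_v(k)=\sum_{u\sim v}a_{vu}\sigma_{uv}\,(\Psi_u^{-1}z_{uv})_k .$$

The coefficients and the matrices $\Psi_u$ may be tuned to $A$ and $\epsilon$. This class contains the analog algorithms of [1] started at the origin, for which $\Psi_u$ is bidiagonal. It also contains the heavy-ball, Nesterov and Chebyshev iterations, with or without averaging.

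**Theorem 4.** *Consider three mutually adjacent nodes with noise variance $\sigma^2$ on every channel. For each $M\ge4$ there is an $A$ with spectrum $\{1,2,M\}$ for which $W^2\le16\sigma^2$, but every isotropic first-order method that obtains an $\epsilon$-minimizer with $\epsilon\le1/32$ has*
$$E_{com}\ge\frac{\sigma^2M^2}{2592\,\epsilon}.$$

*Proof:* Let $A$ have eigenvalues $1,2,M$ on the vectors
$$\xi_1=\tfrac1{\sqrt3}(1,1,1),\qquad\xi_2=\tfrac1{\sqrt6}(1,1,-2),\qquad\xi_3=\tfrac1{\sqrt2}(1,-1,0).$$
Then $|a_{21}|=(3M-4)/6\ge M/3$. Applying (3.4) to the path $1,2,3$ gives $W\le4\sigma$.

Unrolling (3.5) yields polynomials $p_k$, $p$ and $\pi_k$, determined by the scalar coefficients, such that
$$x(k)=p_k(A)b+(\text{terms in }w),\qquad\hat x=p(A)b+\sum_k\pi_k(A)w(k).$$
Put $\mathbf p=(p_k(2))_k$ and $\boldsymbol\pi=(\pi_k(1))_k$.

Consider the scalar version of (3.5) with $b=1$. The run with $A=2$ and $w=0$ coincides with the run with $A=1$ and $w(k)=p_k(2)$. Comparing their outputs gives
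$$\langle\mathbf p,\boldsymbol\pi\rangle=p(2)-p(1).$$
The noise is independent of $b$, so the accuracy requirement implies $(p(1)+1)^2+(p(2)+\frac12)^2\le\epsilon$. Hence
$$\langle\mathbf p,\boldsymbol\pi\rangle\ge\tfrac12-\sqrt{2\epsilon}\ge\tfrac14 .$$

The component $\langle\xi_2,b\rangle$ of the data contributes $\frac16\|\Psi_1\mathbf p\|^2$ to the energy of node 1. The noise $z_{12}$ contributes $\frac13a_{21}^2\sigma^2\|\Psi_1^{-T}\boldsymbol\pi\|^2$ to the mean squared error along $\xi_1$. All other contributions are orthogonal to these. By the Cauchy–Schwarz inequality,
$$\epsilon E_{com}\ge\frac{a_{21}^2\sigma^2}{18}\langle\mathbf p,\boldsymbol\pi\rangle^2\ge\frac{\sigma^2M^2}{9\cdot18\cdot16}.\qquad■$$

On this family, as $\epsilon\to0$, first-order methods use $\Omega(M^2)$ times the energy of the protocol in Theorem 2. Neither momentum nor a longer linear encoder removes this factor.

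# Chapter 4. Energy-distortion Trade-off between the Analog and Digital Frameworks

The digital scheme of [1] has polylogarithmic energy. Theorem 1 shows what a smooth protocol must do to approach this. Its signals must have total squared gradient of order $1/\epsilon$ while their amplitudes stay small, so they must oscillate rapidly as functions of the data. For polynomials, the degree limits this oscillation.

**Theorem 5.** *For every integer $d\ge1$ and every $\epsilon>0$,*
$$E_d(\epsilon)\ge\frac1d\Big(\frac{W^2}{\epsilon}-4nD^2\Big).\tag{4.1}$$
*Fix the network, a matrix $A$ with $W>0$, and $\alpha\in(0,1)$. If $d=\lceil\epsilon^{-\alpha}\rceil$, then $E_d(\epsilon)=\Theta(\epsilon^{\alpha-1})$ as $\epsilon\to0$.*

*Proof:* Fix $z$ and expand $y_t$ in orthonormal Hermite polynomials of $b$. A term of total degree $k$ with coefficient $c$ contributes $c^2$ to $\mathbb E_b[y_t^2]$ and $kc^2$ to $\mathbb E_b\|\nabla_by_t\|^2$. Since $k\le d$, averaging over $z$ gives
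$$\mathbb E\|\nabla_by_t\|^2\le d\,\mathbb E[y_t^2].$$
Theorem 1 now implies (4.1). The matching upper bound is proved in Appendix B. ■

Taking $d=1$ shows that nonlinear output maps do not improve the constant $W^2$. At the other extreme, when $W>0$, a polynomial protocol with energy $O(\log^21/\epsilon)$ must have degree $\Omega\big(1/(\epsilon\log^21/\epsilon)\big)$.

# Chapter 5. Conclusion and Future Work

## 5.1 Conclusion

For quadratic problems with a known Hessian, the minimum energy of linear analog communication is asymptotically $W^2/\epsilon$. The $1/\epsilon$ growth found in [1] therefore holds for every linear protocol whenever the nodes are coupled. The growth with the condition number is avoidable: isotropic first-order methods suffer from it, but for a fixed smallest eigenvalue the optimal energy stays bounded.

## 5.2 Directions for future work

The main remaining question concerns linear protocols in which the coefficients of a node may depend only on its own rows of $A$. Theorem 1 applies to them, but our construction does not, and we do not know their optimal dependence on $M$. We have also not determined whether the factor $\log N$ in Theorem 3 is necessary, or the true order of the second term in (1.2).

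# Appendix A. Proof of Theorem 1

Let $\Phi$ be optimal in Lemma 1. Subtracting a common matrix, we may assume $\Phi_1=0$. Condition (2.3), applied at both ends of a link, gives $\|\Phi_u-\Phi_v\|\le\min(\sigma_{uv},\sigma_{vu})$. Hence $\|\Phi_v\|\le D$ for every $v$.

Let $o(i)$ be the owner of coordinate $i$, and let $e_i$ be the $i$-th standard basis vector. We regard all signals as functions of $(b,z)$.

**The perturbation.** Fix $i$ and define
$$h_v=(\Phi_v-\Phi_{o(i)})^Te_i,\qquad\beta^i=\sum_vP_vh_v,\qquad\zeta^i_{t,v}=\frac{\langle h_v-h_{u(t)},\nabla_by_t\rangle}{\sigma_{u(t)v}}\quad(v\sim u(t)).$$
The vectors $h_v$ and $\beta^i$ are constant. The function $\zeta^i_{t,v}$ depends only on $b$ and on the noise of slots before $t$. Consider the differential operator
$$\mathcal X=\langle\beta^i,\nabla_b\rangle+\sum_{t,v}\zeta^i_{t,v}\frac{\partial}{\partial z_{t,v}}.$$

We claim that every continuously differentiable function $\phi$ of the view of node $v$ satisfies
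$$\mathcal X\phi=\langle h_v,\nabla_b\phi\rangle.\tag{A.1}$$
Both sides obey the chain rule, so it suffices to check the components of the view. For an entry $b_j$ owned by $v$, both sides equal $(h_v)_j$.

For received signals we use induction on the slot. Let $u=u(t)$. Since $y_t$ is a function of the earlier view of $u$, we have $\mathcal Xy_t=\langle h_u,\nabla_by_t\rangle$. By (1.1),
$$\mathcal Xr_{t,v}=\langle h_u,\nabla_by_t\rangle+\sigma_{uv}\zeta^i_{t,v}=\langle h_v,\nabla_by_t\rangle=\langle h_v,\nabla_br_{t,v}\rangle .$$
This proves (A.1).

**Integration by parts.** Suppose first that $\hat x_i$ is a smooth, compactly supported function of the view of $o(i)$. As $h_{o(i)}=0$, (A.1) gives $\mathcal X\hat x_i=0$. Therefore
$$\mathcal X(\hat x_i-x_i^*)=-e_i^TT\beta^i .$$
The coefficient $\zeta^i_{t,v}$ does not depend on $z_{t,v}$, and all functions involved have polynomial growth. Gaussian integration by parts thus yields
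$$-e_i^TT\beta^i=\mathbb E\big[(\hat x_i-x_i^*)s_i\big],\qquad s_i\triangleq\langle\beta^i,b\rangle+\sum_{t,v}\zeta^i_{t,v}z_{t,v}.\tag{A.2}$$
Smooth compactly supported functions are dense in $L^2$ of the law of the view, and $s_i\in L^2$. So (A.2) extends to every output map with finite mean squared error.

**Summing over coordinates.** The left sides of (A.2) add up to
$$-\sum_ie_i^TT\beta^i=\sum_v\operatorname{tr}(P_vT\Phi_v^T)-\sum_v\operatorname{tr}(TP_v\Phi_v^T)=\sum_v\langle\Phi_v,F_v\rangle=W.$$
By the Cauchy–Schwarz inequality,
$$W^2\le\epsilon\sum_i\mathbb E[s_i^2].\tag{A.3}$$

The terms of $s_i$ are orthogonal. Indeed, in the product of two distinct terms, a noise variable from the later slot (either one, if the slots coincide) is centered and independent of all the other factors. Hence
$$\mathbb E[s_i^2]=\|\beta^i\|^2+\sum_{t,v}\mathbb E\big[(\zeta^i_{t,v})^2\big].$$
For a slot $t$ with sender $u$, condition (2.3) gives
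$$\sum_i\sum_{v\sim u}(\zeta^i_{t,v})^2=\sum_{v\sim u}\sigma_{uv}^{-2}\big\|(\Phi_v-\Phi_u)\nabla_by_t\big\|^2\le\|\nabla_by_t\|^2 .$$
Finally, $\beta^i_j=(\Phi_{o(j)}-\Phi_{o(i)})_{ij}$, so
$$\sum_i\|\beta^i\|^2\le2\sum_j\|\Phi_{o(j)}e_j\|^2+2\sum_i\|\Phi_{o(i)}^Te_i\|^2\le4nD^2 .$$
Substituting these bounds in (A.3) proves (2.4). ■

# Appendix B. Proof of the Upper Bound in Theorem 5

In this appendix, implied constants may depend on the network, $A$ and $\alpha$, and $\epsilon$ is sufficiently small. It suffices to give every node an estimate of each entry $s=b_j$ with mean squared error $c\epsilon$, for a small enough constant $c>0$. Each node then multiplies its estimate of $b$ by $T$ and outputs its own coordinates.

**Polynomial waveforms.** In terms of the Hermite polynomials,
$$e^{\mathrm i\omega s}=e^{-\omega^2/2}\sum_{k\ge0}\frac{(\mathrm i\omega)^k}{k!}\mathrm{He}_k(s).$$
The terms are orthogonal, and the $k$-th has mean square $e^{-\omega^2}\omega^{2k}/k!$. Let $H_\omega$ be the sum of the terms with $k\le d$. Then $\mathbb E|H_\omega(s)|^2\le1$. If $\omega^2\le d/9$, the exponential Markov inequality for a Poisson variable gives
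$$\mathbb E\big|e^{\mathrm i\omega s}-H_\omega(s)\big|^2\le e^{-d+(e-1)\omega^2}\le e^{-d/2}.\tag{B.1}$$

**Transmission.** Let $\psi=\gamma\epsilon^{(\alpha-1)/2}$, where the constant $\gamma\ge1$ is chosen below. Fix an integer $k\ge2\alpha/(1-\alpha)$, and put
$$\omega_l=(\sqrt d/3)^{l/k},\qquad l=0,\dots,k.$$
Then $1=\omega_0\le\dots\le\omega_k=\sqrt d/3$, and $\omega_l/\omega_{l-1}\le\psi^{1/2}$.

The owner of $s$ relays, with gain $\psi$, the number $s$ and the real and imaginary parts of each $H_{\omega_l}(s)$. Relaying is linear, so the protocol has degree $d$. By Lemma 2, its energy is $O(\psi^2)$.

Each node obtains $s+\eta$ and $Y_l=e^{\mathrm i\omega_ls}+\eta_l$. Here $\eta$ is Gaussian with variance $O(\psi^{-2})$. Each $\eta_l$ is the sum of Gaussian noise of variance $O(\psi^{-2})$ and the truncation error in (B.1).

**Decoding.** Starting from $\hat s_{-1}=s+\eta$, the node computes
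$$\hat s_l=\hat s_{l-1}+\omega_l^{-1}\arg\big(Y_le^{-\mathrm i\omega_l\hat s_{l-1}}\big),\qquad l=0,\dots,k,$$
with $\arg$ taking values in $(-\pi,\pi]$.

Put $\delta=\frac12\psi^{-1/2}\le\frac12$, and let $\mathcal G$ be the event that $|\eta|$ and all $|\eta_l|$ are at most $\delta$. On $\mathcal G$, the phase of $Y_l$ is $\omega_ls+\vartheta_l$ modulo $2\pi$, with $|\vartheta_l|\le2|\eta_l|$. We show by induction that
$$\hat s_l-s=\vartheta_l/\omega_l .$$
This holds provided $|\omega_l(s-\hat s_{l-1})+\vartheta_l|<\pi$. For $l=0$, that quantity is at most $3\delta\le\frac32$. For $l\ge1$, the induction hypothesis bounds it by $2\delta\psi^{1/2}+2\delta\le2$. Hence $|\hat s_k-s|\le6|\eta_k|/\sqrt d$ on $\mathcal G$.

Outside $\mathcal G$ we still have $|\hat s_k-s|\le|\eta|+(k+1)\pi$. The Gaussian tail bound, together with Markov's inequality applied to (B.1), gives
$$\Pr(\mathcal G^c)=O\big(e^{-c'\psi}+\psi e^{-d/2}\big)$$
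for some $c'>0$. This is smaller than every power of $\epsilon$. Consequently
$$\mathbb E(\hat s_k-s)^2=O\Big(\frac1{\psi^2d}\Big)+o(\epsilon)=O\Big(\frac{\epsilon}{\gamma^2}\Big)+o(\epsilon),$$
where the constant in the $O$ term does not depend on $\gamma$. A sufficiently large fixed $\gamma$ gives the required accuracy, with energy $O(\epsilon^{\alpha-1})$. ■
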